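\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\T}{^{\top}}

\title{Noisy regression with soft-committee machines of finite width:
near ground states on infinitely many scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study least squares learning of a soft-committee machine with $K$
orthogonal hidden units from $\alpha KN$ Gaussian inputs of dimension $N$,
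with Gaussian output noise of variance $\gamma^2>0$. For $K\to\infty$ the
replica method predicts that replica symmetry is restored at large $\alpha$.
We prove that for each finite $K\ge2$ and all sufficiently large $\alpha$, in
every subsequential limit $N\to\infty$, specialized states of minimal training
error occur at infinitely many mutual distances. In this sense replica symmetry
is not restored. Within one labelling of the hidden units the largest distance
is exponentially small in $K\alpha^2/\gamma^2$, and for $\alpha\to\infty$ we
find the exponent to within a factor of two. Clipping an exponentially small
fraction of the noise terms gives a unique, isolated ground state.
\end{abstract}

The training error of a multilayer network is not convex, but one expects its
landscape to simplify when there are many examples per weight. Ahr, Biehl and
Urbanczik \cite{ABU} examined this for noisy regression with soft-committee
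machines. Their replica calculation, carried out for infinitely many hidden
units, gives replica symmetry breaking (RSB) which disappears from the stable
state when the hidden units specialize. RSB is then a transient effect.

Rigorous results point in the same direction. For $P$ examples in $N$
dimensions, a regular empirical landscape follows its average once $P/N$
exceeds a multiple of $\ln N$ \cite{MBM}. At fixed $P/N$, replica symmetric
formulae have been proved for a single unit, either for bounded labels under
weak convexity and the replicon condition \cite{VDGK}, or for cost functions of
bounded curvature at large $P/N$ \cite{MS}. Montanari and Zhou \cite{MZ} allow
for the threshold of this simplification to be infinite. It is also known from
replica and cavity calculations that a gap in the distribution of local fields
destabilizes the symmetric solution \cite{Bouten}, and that noise can open such
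a gap in a nonlinear perceptron \cite{LW}. These calculations do not prove
that several near optimal states exist. For the Sherrington--Kirkpatrick model
the proof of infinitely many levels at zero temperature rests on the Parisi
formula \cite{ACZ}. Such a formula was recently obtained for a spherical
perceptron without a teacher \cite{OAI}, but for several hidden units it
appears in \cite{MZ} as a conjecture.

Here we show how far the scenario of \cite{ABU} extends to networks of finite
width. The specialized state is unique up to an exponentially small distance,
but it is not exactly unique, and below that distance it has structure on
infinitely many scales. The proof needs no formula for the free energy.

The model is that of \cite{ABU} with Gaussian inputs and weight vectors of unit
length. Fix $K\ge2$ and $\gamma>0$. Let $\cM$ be the set of $N\times K$
matrices $J$ with unit columns $J_i$. The student has output $s(J\T\xi)$, where
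\[
 s(h)=\frac1{\sqrt K}\sum_{i=1}^K g(h_i),\qquad
 g(t)=\operatorname{erf}(t/\sqrt2).
\]
The teacher $B\in\cM$ has orthonormal columns. There are
$P=\lfloor\alpha KN\rfloor$ examples with targets
$s(B\T\xi_\mu)+\gamma\nu_\mu$, where all $\xi_\mu\in\R^N$ and $\nu_\mu\in\R$
are independent and standard Gaussian. The energy is
\begin{equation}
 H(J)=\tfrac12|f(J)-\gamma\nu|^2,\qquad
 f_\mu(J)=s(J\T\xi_\mu)-s(B\T\xi_\mu),
\end{equation}
and $H_*$ is its minimum. We write $X$ for the matrix with rows $\xi_\mu$,
$|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the
operator norm.

The low lying states are described by the {\em two-replica potential}
\begin{equation}
 \Gamma_N(r)=\frac1N\min\bigl\{H(J)+H(J')-2H_*:\ J,J'\in\cM,\ |J-J'|=r\bigr\},
 \qquad 0\le r\le1 .
\end{equation}
The restriction $r\le1$ excludes pairs of specialized states which differ by a
permutation of the hidden units. Since $\sqrt H$ is Lipschitz in $(X,\nu)$,
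uniformly in $J$ and $N$, Gaussian concentration gives
$\Gamma_N(r)-\E\Gamma_N(r)\to0$ in probability. Further, $H$ is Lipschitz in
$J$ with a constant of order $(\sqrt P+|\nu|)\|X\|$. Moving $J'$ along the
geodesic through $J$ and $J'$ shows that $\Gamma_N$ has a Lipschitz constant of
bounded mean. So every subsequence has a further subsequence along which
$\Gamma_N$ converges uniformly, in probability, to a deterministic continuous
function $\Gamma$. For such a {\em limiting potential} put
\[
 \cZ=\{r:\Gamma(r)=0\},\qquad D=\max\cZ .
\]
Thus $\cZ$ consists of the distances between states whose training error is
asymptotically minimal. The replica symmetric picture of a single valley is
$\cZ=\{0\}$, and a hierarchy of isolated valleys with $k$ levels has $k+1$
distances. If $D>0$, the limiting ground state energy of two replicas coupled
through $|J-J'|^2$ has a kink at zero coupling. This is the criterion for RSB
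of Parisi and Virasoro \cite{PV}, and we use the term only in this sense.

The result involves the constants
\[
 \kappa=\frac{2\sqrt3-3}{3\pi},\qquad
 g_2=\max|g''|=\sqrt{\frac2{\pi e}},\qquad
 x_c=\frac\kappa{g_2}\approx0.102 .
\]

\begin{theorem}
Let $K\ge2$, $\gamma>0$ and $0<x_-<x_c<x_+$. There is
$\alpha_0=\alpha_0(K,\gamma,x_-,x_+)$ such that the following holds for every
$\alpha\ge\alpha_0$.

{\rm(A)} For every limiting potential, $0$ is an accumulation point of $\cZ$.
In particular $\cZ$ is infinite.

{\rm(B)} For every limiting potential,
\begin{equation}
 \exp\Bigl(-\frac{x_+^2K\alpha^2}{2\gamma^2}\Bigr)\ \le\ D\ \le\
 \exp\Bigl(-\frac{x_-^2K\alpha^2}{4\gamma^2}\Bigr).
 \label{main}
\end{equation}

{\rm(C)} If each noise term $\gamma\nu_\mu$ is clipped at
$\pm x_-\alpha\sqrt K$, then $\cZ=\{0\}$, and with probability tending to one
the ground state is unique up to permutations of the hidden units.
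\end{theorem}

The mechanism is as follows. A small fraction $p$ of the examples has noise
above $x_c\alpha\sqrt K$, and such an example can be fitted in two different
ways. If two correlated training sets have isolated ground states at distance
$d$, then a fraction of order $pd$ of the examples is fitted differently. But a
change of size $d$ in the weights can refit only a fraction of order $d^2$.
This rules out $d\ll p$. The comparison is a form of the instability in
\cite{Bouten} and of the stability bound on local fields in \cite{PP}. The use
of correlated disorder to find multiple valleys is due to Chatterjee
\cite{Chatterjee}. Our task is to control the response to one example without
assuming convexity, and then to construct pairs with $d\ll p$.

We use four standard facts about Gaussian variables \cite{LT,Vitale,Gordon}.
\begin{itemize}
\item[(G1)] An $L$-Lipschitz function of a standard Gaussian vector deviates
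from its mean by more than $t$ with probability at most $2e^{-t^2/2L^2}$. The
$t$-neighbourhood of a set of probability at least $1/3$ has probability
tending to one as $t\to\infty$, uniformly in the dimension.
\item[(G2)] Of two Gaussian processes with the same mean function, one whose
increments all have at least the variance of the other's has at least the
other's expected maximum (Sudakov--Fernique).
\item[(G3)] If $n$ centred Gaussian variables have mutual $L^2$ distances at
least $t$, their expected maximum is at least $ct\sqrt{\ln n}$ (Sudakov).
\item[(G4)] For fixed $c_\mu\ge0$, with probability at least $1-e^{-t^2/2}$,
\[
 \Bigl\|\sum_\mu c_\mu\xi_\mu\xi_\mu\T\Bigr\|^{1/2}
 \le\Bigl(\sum_\mu c_\mu\Bigr)^{1/2}+(\max_\mu c_\mu)^{1/2}(\sqrt N+t).
\]
\end{itemize}
The abbreviation w.h.p.\ means with probability tending to one as $N\to\infty$
along the subsequence under consideration, all other parameters being fixed.
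Orders of magnitude in $N$ are meant in probability. Constants $c,C>0$ may
depend on $K$, $\gamma$ and the noise level $x$ introduced below, but not on
$\alpha$ or $N$. Ties between minimizers are broken lexicographically.

\medskip
We begin with the energy near the teacher. For $b$ standard Gaussian in $\R^K$,
with $g'$ applied componentwise, let
\[
 G=\E\,g'(b)g'(b)\T=\kappa I+\tfrac1\pi\mathbf 1\mathbf 1\T,\qquad
 q(u)=\tfrac12u\T Gu,\qquad |\Delta|_G^2=\tr\Delta G\Delta\T .
\]
By $\grad H$ we denote the gradient tangential to $\cM$.

\begin{lemma}\label{local}
For each small $\epsilon>0$ there are $r_0\in(0,\epsilon]$ and $M$ such that
for all large $\alpha$ the following holds w.h.p. Every $J\in\cM$ with
$H(J)\le H_*+N$ lies within $r_0/2$ of a column permutation of $B$. For all
$J,J'$ in $U=\{J\in\cM:|J-B|\le r_0\}$, with $\Delta=J'-J$,
\begin{gather}
 (1-\epsilon)\alpha N|\Delta|_G^2\le|f(J')-f(J)|^2
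 \le(1+\epsilon)\alpha N|\Delta|_G^2, \label{iso}\\
 \bigl|H(J')-H(J)-\langle\grad H(J),\Delta\rangle
 -\tfrac12\alpha N|\Delta|_G^2\bigr|
 \le\epsilon\alpha N|\Delta|^2+\tfrac12\tr\Delta\T T\Delta . \label{taylor}
\end{gather}
Here $T=\sum_\mu c_\mu\xi_\mu\xi_\mu\T$ with
$c_\mu=g_2K^{-1/2}\gamma|\nu_\mu|\,1\{|\nu_\mu|>M\}$, and
$\sum_\mu c_\mu\le\epsilon\alpha N$. The same holds with one example removed,
and with the $\nu_\mu$ clipped at any level above $M$.
\end{lemma}

\begin{proof}
Choose $M$ so that the bound on $\sum c_\mu$ follows from the law of large
numbers. We then take $r_0$ small and finally $\alpha$ large. By (G4),
$\|X\|\le2\sqrt P$ w.h.p.

The mean of $(H(J)-H(B))/P$ is $\E f_1(J)^2/2$, a continuous function of the
Gram matrix of $(J,B)$. If it vanishes, the third Hermite components of student
and teacher agree, so $\sum_iJ_i^{\otimes3}=\sum_jB_j^{\otimes3}$. Contracting
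twice with $B_j$ shows that the $J_i$ span the teacher space and are linearly
independent. Contracting with the dual basis vector $v$ of $J_i$ gives
$J_iJ_i\T=\sum_j(v\cdot B_j)B_jB_j\T$, whence $J_i$ is one of the $B_j$. By
compactness, the mean is bounded away from zero at distance at least $r_0/2$
from the permutations of $B$. The terms of $H(J)-H(B)$ are independent and
subgaussian, and $H$ is w.h.p.\ $CP$-Lipschitz. A union bound over a net of
$e^{C(r_0)N}$ points proves the first claim for large $\alpha$.

The part $-\gamma\sum_{|\nu_\mu|>M}\nu_\mu f_\mu$ of $H$ has a first order
Taylor remainder of modulus at most $\frac12\tr\Delta\T T\Delta$. Twice the
remainder of the rest has the form $\sum_\mu u_\mu\T\Sigma_\mu u_\mu$ with
$u_\mu=\Delta\T\xi_\mu$, and so has $|f(J')-f(J)|^2$. Let $h_\mu,h'_\mu,b_\mu$
be the fields $J\T\xi_\mu,J'^\top\xi_\mu,B\T\xi_\mu$. The matrix $\Sigma_\mu$
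differs by at most $C(M)\min\{1,|h_\mu-b_\mu|+|h'_\mu-b_\mu|\}$ from
\[
 \Sigma^0_\mu=\nabla s(b_\mu)\nabla s(b_\mu)\T
 -\gamma\nu_\mu1\{|\nu_\mu|\le M\}\nabla^2s(b_\mu),
\]
where the second term is absent in the case of $|f(J')-f(J)|^2$. Both field
differences are at most $\sqrt{r_0}$ for all but $8r_0P$ examples. By (G4) and
a union bound, the squared norm of every submatrix of $X$ with that many rows
is an arbitrarily small multiple of $P$, if $r_0$ is small and $\alpha$ large.
So replacing $\Sigma_\mu$ by $\Sigma^0_\mu$ costs an arbitrarily small multiple
of $P|\Delta|^2$. By Bernstein's inequality on a $1/4$-net of the unit sphere,
the same is true of replacing the resulting quadratic form by its mean
$(P/K)\,\E(g'(b_1)\cdot u_1)^2$.

If $B_i\cdot\Delta_i=0$ for all $i$, the last expectation equals
$|\Delta|_G^2$. For the diagonal terms this follows from independence. For
$i\ne j$, the factor $g'(B_i\cdot\xi)g'(B_j\cdot\xi)$ turns the law of $\xi$
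into $1/\pi$ times a Gaussian law with covariance
$I-\frac12B_iB_i\T-\frac12B_jB_j\T$, which gives $\Delta_i\cdot\Delta_j/\pi$.
In general $(J_i+J_i')\cdot\Delta_i=0$, so
$|B_i\cdot\Delta_i|\le r_0|\Delta_i|$ and the relative error is $O(r_0)$.

It remains to pass from $\nabla H$ to $\grad H$. We have
$\langle\nabla H-\grad H,\Delta\rangle=-\frac12\sum_i\lambda_i|\Delta_i|^2$
with $\lambda_i=K^{-1/2}\sum_\mu(f_\mu-\gamma\nu_\mu)h_{\mu i}g'(h_{\mu i})$.
At $J=B$ this sum is $o(P)$. Since $tg'(t)$ is bounded and Lipschitz, it
changes by at most $Cr_0P$ on $U$. None of these steps is affected by clipping
or by removing an example.
\end{proof}

By permutation symmetry we may work in $U$. From now on $H_*=\min_UH$, and
\[
 S_\eta=\{J\in U:H(J)\le H_*+\eta N\}.
\]
The definition of $\Gamma$ gives the following implication.
\begin{equation}
 \parbox{0.84\textwidth}{If $\Gamma>0$ on $[\rho,r]$, then for some $\eta>0$,
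 w.h.p.\ no two points of $S_\eta$ have their distance in $[\rho,r]$.}
 \label{gap}
\end{equation}

\begin{proof}[Proof of (C) and of the upper bound in (B)]
Let $0<x<x_c$, and let $\tilde H$ be the energy with the noise terms clipped at
$\pm x\alpha\sqrt K$. Its minimizer $\tilde J$ on $U$ is w.h.p.\ an interior
point. Now $c_\mu\le g_2x\alpha$, so (G4) gives
$\|T\|\le(\sqrt{g_2x}+2\sqrt\epsilon)^2\alpha N$. Since $g_2x<\kappa$ and
$|\Delta|_G^2\ge\kappa|\Delta|^2$, for small $\epsilon$ we obtain from
(\ref{taylor})
\[
 \tilde H(J)-\tilde H(\tilde J)\ge cP|J-\tilde J|^2,\qquad J\in U.
\]
With $x=x_-$ and the first claim of Lemma \ref{local}, this proves (C).

Put $\nu_x=x\alpha\sqrt K/\gamma$. As a function of $J$, the difference
$H-\tilde H$ oscillates by at most
$2\sqrt K\gamma\sum_\mu(|\nu_\mu|-\nu_x)_+$, which is w.h.p.\ at most
$CPe^{-\nu_x^2/2}$. Hence $|J-\tilde J|^2\le C(\eta+e^{-\nu_x^2/2})$ on
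$S_\eta$. Letting $\eta\to0$ gives $D\le Ce^{-\nu_x^2/4}$. Choose
$x\in(x_-,x_c)$ and $\alpha$ large.
\end{proof}

For the lower bounds we shall assume that the low lying states fall into narrow
valleys and derive a contradiction. A {\em system of wells of width $\rho$} has
parameters $\vartheta\in(0,1]$, $m>0$ and $r_1>\rho>0$, independent of $N$. The
first $\lfloor\vartheta P\rfloor$ examples are called {\em probes}. The wells
are finitely many compact sets $A_a\subset U$ at mutual distances at least
$r_1$, which depend only on the examples that are not probes. We require:
\begin{itemize}
\item[(W1)] For some $\eta>0$, w.h.p.\ every point of $S_\eta$ lies in a well
together with its $\eta$-neighbourhood in $\cM$, and each $S_\eta\cap A_a$ has
diameter at most $\rho$.
\item[(W2)] An $r_1$-separated subset of $U$ has at most $e^{\epsilon mN}$
points. For every $\eta>0$, the supremum of $\sum_{J\in\cN}e^{-m(H(J)-H_*)}$
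over $r_1$-separated $\cN\subset U\setminus S_\eta$ tends to zero in
probability.
\end{itemize}
We give the wells probabilities $W_a\propto\exp(-m\min_{A_a}H)$. A well drawn
from them has minimal energy $H_*+o(N)$.

Let $H^0$ be the energy without the first example, and $W^0_a$ the
corresponding probabilities. The contribution of example $\mu$ oscillates over
$\cM$ by at most
\begin{equation}
 E_\mu=2K+2\sqrt K\gamma|\nu_\mu|. \label{osc}
\end{equation}
Therefore (W1) and (W2) also hold for $H^0$, and
$|\ln(W_a/W_a^0)|\le mE_1$. This insensitivity to one example is the reason for
drawing a well at random, as in the exponential mechanism of \cite{MT}.

The response of a well to a new example is controlled by a sum rule. Up to a
constant, $-H(J)$ is the value at $y=\gamma\nu$ of
$y\cdot f(J)-\frac12|f(J)|^2$. Let $\cF_\infty(y)$ be the maximum of this
expression over $U$, and let
\[
 \cF_m(y)=\sup_{\cN}\frac1m\ln\sum_{J\in\cN}
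 \exp\Bigl(m\bigl[y\cdot f(J)-\tfrac12|f(J)|^2\bigr]\Bigr),
\]
where $\cN$ runs over the $r_1$-separated subsets of $U$. Both functions are
convex, and $0\le\cF_m-\cF_\infty\le\epsilon N$ under (W2).

\begin{lemma}\label{sum}
Let $\epsilon$ be small, $\alpha$ and $N$ large, and let $X$ satisfy
(\ref{iso}). Let $\cF=\cF_\infty$, or let $\cF=\cF_m$ for a system of wells.
If $\nu'$ is an independent copy of $\nu$ and $0\le t\le\gamma\sqrt\epsilon$,
then
\[
 \E_{\nu,\nu'}\bigl[\cF(\gamma\nu+\sqrt t\,\nu')-\cF(\gamma\nu)\bigr]
 \le(1+C\sqrt\epsilon)\,tNK/2 .
\]
\end{lemma}

\begin{proof}
Put $F(\tau)=\E\cF(\tau\nu)$ for $\gamma\le\tau\le\gamma+1$. By (\ref{iso}) and
(G2), $\E\cF_\infty(\tau\nu)$ lies between the two numbers
\[
 \E\max_{J\in U}\Bigl[\tau\sqrt{(1\pm\epsilon)\alpha N}\,
 \langle Y,(J-B)G^{1/2}\rangle-\tfrac12(1\mp\epsilon)\alpha N|J-B|_G^2\Bigr],
\]
where $Y$ is a standard Gaussian $N\times K$ matrix. For an upper bound, drop
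the constraint $J\in U$. For a lower bound, note that the maximum is
nonnegative and normalize the columns of $B+\tau(\alpha N)^{-1/2}YG^{-1/2}$.
W.h.p.\ this changes the matrix by $O(1/\alpha)$ and gives a point of $U$. The
result is $|F(\tau)-\tau^2NK/2|\le C\epsilon N$.

Since $F$ is convex, its difference quotients from $\gamma$ to points of
$(\gamma,\gamma+\sqrt\epsilon\,]$ are at most $(\gamma K+C\sqrt\epsilon)N$. The
quantity to be bounded is $F(\sqrt{\gamma^2+t})-F(\gamma)$, and
$\sqrt{\gamma^2+t}-\gamma\le t/2\gamma$.
\end{proof}

Draw a well $a$ with probabilities $W_a^0$, let $J^0$ minimize $H^0$ on $A_a$,
and let $\xi$ be an independent input. For $J\in A_a$ put
\[
 V(J)=\bigl(H^0(J)-H^0(J^0)\bigr)/\alpha,\qquad u(J)=(J-J^0)\T\xi .
\]
The next lemma says that shifting the fields of $\xi$ by $u$ costs about
$\alpha q(u)$, although $H^0$ need not be convex.

\begin{lemma}\label{response}
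Fix $\delta>0$ and $u^+,u^-\in\R^K$. If $\epsilon$ is small and then $\alpha$
large, the following holds for every system of wells, with probability at least
$1-\delta$ for large $N$:
\begin{equation}
\begin{gathered}
 V(J)\ge\min\{q(u(J)),1/\delta\}-\delta\quad\text{for all }J\in A_a,\\
 |u(J^\pm)-u^\pm|\le\delta,\quad V(J^\pm)\le q(u^\pm)+\delta
 \quad\text{for some }J^\pm\in A_a .
\end{gathered}\label{resp}
\end{equation}
\end{lemma}

\begin{proof}
We first describe a trial move. Let $J\in A_a$ have
$H^0(J)=\min_U H^0+o(N)$ and $|\grad H^0(J)|=O(\sqrt N)$. Take finitely many
fixed $w_k\in\R^K$, and standard Gaussian vectors $\xi^k$ independent of each
other, of $J$ and of the data. Normalize the columns of
$J+N^{-1}\sum_k\xi^kw_k\T$. The displacement is
$\Delta=N^{-1}\sum_k\xi^kw_k\T+O(1/N)$, so by (W1) we stay in $A_a$ w.h.p.
Moreover
\[
 \Delta\T\xi^k\to w_k,\qquad \tfrac12N|\Delta|_G^2\to\sum_kq(w_k),\qquad
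 \langle\grad H^0(J),\Delta\rangle\to0 .
\]
Since $\tr T\le2\epsilon\alpha N^2$ and $\|T\|=O(N\ln N)$, we also have
$\tr\Delta\T T\Delta\le2\epsilon\alpha\sum_k|w_k|^2+o(1)$. By (\ref{taylor}),
the move raises $V$ by at most $(1+C\epsilon)\sum_kq(w_k)+o(1)$. Starting from
$J^0$ with the single vector $u^\pm$ proves the second line of (\ref{resp}).

For the first line fix $w\ne0$. Complete $w_1=w$ to a $G$-orthogonal basis
$w_1,\dots,w_K$ with $q(w_k)=q(w)$. With $\xi^1=\xi$ and independent
$\xi^2,\dots,\xi^K$, define
\[
 \Phi_n=\max_{J\in A_a}\Bigl[\sum_{k\le n}w_k\T G(J-J^0)\T\xi^k-V(J)\Bigr]\ge0 .
\]
For $n=K$ the increments of this process have variance $2q(w)|\Delta|_G^2$.
Apply Lemma \ref{sum}, without the first example, to $\cF_m$ and
$t=2\alpha q(w)/((1-\epsilon)N)$. An $r_1$-separated set has at most one point
of $S_\eta$ in each well. So by (W1) and (W2), the minimizers of the wells
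attain the supremum in $\cF_m(\gamma\nu)$ up to $o(1)$. Choose one point per
well in $\cF_m(\gamma\nu+\sqrt t\nu')$, apply Jensen's inequality with the
weights $W_a^0$, and then apply (G2) and (\ref{iso}) in each well. This gives,
w.h.p.,
\[
 \E_{\nu'}\cF_m(\gamma\nu+\sqrt t\,\nu')-\cF_m(\gamma\nu)
 \ge\alpha\,\E[\Phi_K\mid X,\nu]-o(1).
\]
The left side is always nonnegative, by convexity. Hence the expectation of
$\Phi_K$, restricted to an event of probability tending to one, is at most
$(1+C\sqrt\epsilon)Kq(w)+o(1)$.

Write $\epsilon'$ for quantities which tend to zero with $\epsilon$ at fixed
$w$. For large $N$, with probability at least $1-\epsilon'$,
\begin{equation}
 \Phi_1\ge q(w)-\epsilon',\qquad \Phi_K\ge\Phi_1+(K-1)q(w)-\epsilon'.
 \label{chain}
\end{equation}
The first inequality comes from the trial move at $J^0$. For the second, start
from the maximizer $J^1$ in $\Phi_1$. It has $V(J^1)=O(\sqrt N)$, so it is an
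interior point of $A_a$, and stationarity gives
$|\grad H^0(J^1)|=O(\sqrt N)$. The trial move with $w_2,\dots,w_K$ gains at
least $(K-1)q(w)-\epsilon'$ and changes $u$ by $o(1)$. The remaining term
$\sum_{k\ge2}w_k\T G(J^1-J^0)\T\xi^k$ is conditionally a centred Gaussian with
standard deviation $O(r_0|w|)$, and $r_0\le\epsilon$.

By (\ref{chain}), the nonnegative variable $\Phi_K$ is at least
$Kq(w)-\epsilon'$ with probability $1-\epsilon'$. The bound on its expectation
and Markov's inequality then give $\Phi_K\le Kq(w)+\epsilon'$, and so
$\Phi_1\le q(w)+\epsilon'$, with probability $1-\epsilon'$. In other words,
\[
 V(J)\ge w\T Gu(J)-q(w)-\epsilon'\qquad\text{for all }J\in A_a .
\]
Using this for all $w$ in a fine finite net of $\{q\le1/\delta\}$ proves the
first line of (\ref{resp}).
\end{proof}

We now exhibit examples which can be fitted in two ways. Fix $x>x_c$. For an
example with noise $x\alpha\sqrt K$ and teacher fields $b^*$, Lemma
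\ref{response} leads to the minimization of
\[
 \psi(u)=q(u)-x\sum_ig(b^*_i+u_i).
\]
The function $\Lambda(t)=\kappa t^2/2-xg(t)$ is concave on exactly one bounded
interval, strictly convex on either side of it, and grows quadratically. Hence
some line supports it at exactly two points $t_-<t_+$, and the tangent at
$t_0=t_++1$ supports it at $t_0$ only. Put
\[
 h^\pm=(t_\pm,t_\mp,t_0,\dots,t_0),\qquad b^*=h^+-xG^{-1}g'(h^+),\qquad
 u^\pm=h^\pm-b^* .
\]
Then
\[
 \psi(h-b^*)-\psi(u^+)
 =\sum_i\bigl[\Lambda(h_i)-\Lambda(h_i^+)-\Lambda'(h_i^+)(h_i-h_i^+)\bigr]
 +\frac1{2\pi}\Bigl(\sum_i(h_i-h_i^+)\Bigr)^2 .
\]
All terms are nonnegative, and they vanish together only at $h=h^\pm$. So
$\psi$ has exactly the two minimizers $u^\pm$. Write $h^+-h^-=\ell n_0$, where
$\ell>0$ and $n_0=(1,-1,0,\dots,0)/\sqrt2$. Subtracting the stationarity
conditions gives
\begin{equation}
 x\bigl(g'(h^+)-g'(h^-)\bigr)=G(h^+-h^-)=\kappa\ell n_0 . \label{jump}
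\end{equation}

Next we introduce two correlated training sets. They share all noise terms and
all inputs which are not probes. For an angle $\phi\in[0,\pi/2]$ define
isometries of $\R^N$ into $\R^{3N}$ by
\[
 \iota y=(y\cos\phi,\ y\sin\phi,\ 0),\qquad
 \iota'y=(y\cos\phi,\ 0,\ y\sin\phi).
\]
For each probe take a standard Gaussian $\omega_\mu\in\R^{3N}$ and set
$\xi_\mu=\iota\T\omega_\mu$, $\xi'_\mu=\iota'^\top\omega_\mu$. Primes refer to
the second training set. Both sets have the same wells. Let $\bar W_a$ be the
average of $W_a$ over the middle blocks of the $\omega_\mu$. It is also the
average of $W'_a$ over the last blocks. Let $\Q$ be the law of the data and a
well $a$ which has density
\begin{equation}
 W_aW'_a/\bar W_a \label{coupling}
\end{equation}
with respect to the Gaussian law and counting measure. Under $\Q$ the probes
are exchangeable. Each training set separately has its original law, and given
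that set, $a$ has the probabilities which it defines. Let $J$ and $J'$ minimize
$H$ and $H'$ on $A_a$.

We measure the distance between $J$ and $J'$ in a way adapted to (\ref{jump}).
For a small constant $c_0\le1/100$ let
\begin{gather*}
 \cC(J)=\{Jn+B\tilde n:\ |n-n_0|\le c_0,\ |\tilde n|\le c_0\},\\
 d=\min\{|\iota y-\lambda\iota'y'|:\ y\in\cC(J),\ y'\in\cC(J'),\ \lambda\ge0\}.
\end{gather*}
We take $r_0\le c_0$, so that $\cC(J)$ and $\cC(J')$ lie within $4c_0$ of the
unit vector $Bn_0$, and the optimal $\lambda$ is at most $2$. Thus $d$ is a
$C$-Lipschitz function of $(J,J',\phi)$, and
\begin{equation}
 \tfrac12\sin\phi\le d\le C(|J-J'|+\phi). \label{dbounds}
\end{equation}

\begin{lemma}\label{key}
For $x>x_c$ there are positive constants $c_0,c,C,C_1,\delta,\epsilon$ such
that the following holds for all large $\alpha$. Take a system of wells of
width $\rho$, an angle $\phi$ and a number $d_1\le\delta$. If
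$C_1\rho\le d\le d_1$ w.h.p.\ under $\Q$, then
\[
 d_1\ge c\,\vartheta\,p\,e^{-Cm\alpha},\qquad
 p=\Pr\bigl(x\le\gamma\nu_1/(\alpha\sqrt K)\le x+\delta\bigr).
\]
The factor $e^{-Cm\alpha}$ can be omitted if there is only one well.
\end{lemma}

\begin{proof}
We choose small constants in the order $c_0,\delta_1,R,\delta,\epsilon$, each
small compared with the previous ones, and then $C_1$ large and
$\alpha\ge1/\delta$ large. The hypothesis and (\ref{dbounds}) give
$\rho\le\delta$ and $\sin\phi\le2\delta$.

Call a probe {\em split} if its teacher fields in both training sets have norm
at most $|b^*|+1$, and if one of $h_\mu=J\T\xi_\mu$ and
$h'_\mu=J'^\top\xi'_\mu$ lies within $\ell/10$ of $h^+$ and the other within
$\ell/10$ of $h^-$. We bound in two ways the quantity
\[
 \Xi=\E_\Q\frac{1\{\text{probe 1 is split}\}}{\max(d,\rho)} .
\]

Let $y,y',\lambda$ attain $d$. If $d\le c_0$, then $|\lambda-1|\le10c_0$, and
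for a split probe
\[
 |(\iota y-\lambda\iota'y')\cdot\omega_\mu|
 \ge|n_0\cdot(h_\mu-h'_\mu)|-Cc_0\ge\ell/2 .
\]
The matrix with rows $\omega_\mu$ has norm at most $C\sqrt P$ w.h.p., because
each of its three blocks is standard Gaussian under $\Q$. So there are at most
$CPd^2$ split probes. By exchangeability,
\begin{equation}
 \Xi\le Cd_1/\vartheta+o(1). \label{upper}
\end{equation}

For the lower bound, let $\Q^0$ be defined by (\ref{coupling}) with the
probabilities belonging to $H^0$ and $H'^0$. Under $\Q^0$ the pair
$(\omega_1,\nu_1)$ is standard Gaussian and independent of everything else,
including $a$. By (\ref{osc}),
\begin{equation}
 e^{-3mE_1}\le \frac{\mathrm d\Q}{\mathrm d\Q^0}\le e^{3mE_1},
 \label{ratio}
\end{equation}
and $\Q=\Q^0$ if there is one well. In particular, the same events hold w.h.p.\
under both laws. Let $d^0$ be the value of $d$ for the minimizers $J^0,J'^0$ of
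$H^0,H'^0$ on $A_a$. By (W1), w.h.p.\ all points of $A_a$ with $V$ below any
fixed bound lie within $\rho$ of $J^0$, and likewise for the second set. Hence
$|d-d^0|\le C\rho$, and so $d/2\le d^0\le2d$ w.h.p.

Let $L\subset\R^{3N}$ be spanned by the columns of
$\iota B,\iota J^0,\iota'B,\iota'J'^0$. Its dimension is at most $4K$. Write
$\omega_1=z+\omega^\perp$ with $z\in L$ and $\omega^\perp\perp L$. Replacing
$\xi_1$ by $\iota\T\omega^\perp$ in the definition of $u(\cdot)$ changes it by
at most $2r_0|z|$. We make this replacement, and the analogous one for the
second set. Lemma \ref{response}, used with a smaller $\delta$, shows that with
probability at least $3/4$ both training sets satisfy (\ref{resp}) for the new
$u(\cdot)$. So, with probability at least $p/2$, all of the following hold:
(\ref{resp}) for both sets, the confinement to distance $\rho$ just mentioned,
$C_1\rho/2\le d^0\le2\delta$, and
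$x_1:=\gamma\nu_1/(\alpha\sqrt K)\in[x,x+\delta]$. None of these conditions
involves $z$. We fix all other variables so that they hold, and show that probe
1 is split with probability at least $cd^0$ over $z$.

Up to a term which does not depend on $I\in A_a$, the energy $H(I)/\alpha$
equals
\[
 \cL(I,z)=V(I)-x_1\sum_ig(h_i)+\frac{(s(h)-s(b))^2}{2\alpha},\qquad
 h=u(I)+(\iota I)\T z,\quad b=(\iota B)\T z .
\]
Let $z^*=\iota Bb^*$ and consider $|z-z^*|\le3R$. For every $I\in U$, both
$(\iota I)\T z$ and $(\iota'I)\T z$ equal $b^*+O(\delta+|z-z^*|)$. By
(\ref{resp}), up to errors of this order, $\cL(I,z)$ is at least
$\min\{\psi(u(I)),1/\delta-xK\}$, while $\cL(J^\pm,z)$ is at most $\min\psi$.
A minimizer of $\cL(\cdot,z)$ also has $V\le C$. Since $R$ and $\delta$ are
small compared with $\delta_1$, it therefore lies in one of the disjoint sets
\[
 A^\pm=\{I\in A_a:\ |I-J^0|\le\rho,\ |u(I)-u^\pm|\le\delta_1\}.
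\]
These sets contain $J^\pm$ and do not depend on $z$. The choice between them is
made by the sign of
\[
 \Psi(z)=\frac1{\kappa\ell}\Bigl[\min_{A^-}\cL(\cdot,z)
 -\min_{A^+}\cL(\cdot,z)\Bigr].
\]
Define $\Psi'$ in the same way for the second training set. Probe 1 is split
whenever $\Psi(z)\Psi'(z)<0$. The same estimates give
$|\Psi(z^*)|\le C\delta\le R/10$.

The two minima are Lipschitz in $z$, and almost everywhere their gradients are
those of $\cL$ at a minimizer. For $I\in A^\pm$,
\[
 \nabla_z\cL=\iota J^0\bigl(-xg'(h^\pm)+O(\delta_1)\bigr)
 +\iota B\,O(1/\alpha)+O(\rho).
\]
By (\ref{jump}), $\nabla\Psi$ thus lies within $C\rho$ of $\iota\cC(J^0)$.
Likewise $\nabla\Psi'$ lies within $C\rho$ of $\iota'\cC(J'^0)$.

The convex set $\iota\cC(J^0)$ has distance $d^0$ from the convex cone
generated by $\iota'\cC(J'^0)$. Hence some unit vector $v_0\in L$ has scalar
product at least $d^0$ with the first set and at most $0$ with the second. The
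unit vector $y_0=\iota Bn_0$ has scalar product in $[0.9,1.1]$ with all points
of $\iota\cC(J^0)$ and $\iota'\cC(J'^0)$. Put $v=v_0-d^0y_0/2$, so that
$|v|\le2$. For large $C_1$ we obtain
\[
 \partial_v\Psi\ge d^0/3,\qquad\partial_v\Psi'\le-d^0/3 .
\]
Let $\Omega=\{z:|z-z^*|\le R,\ |\Psi(z)|<Rd^0/3\}$ and take $z\in\Omega$. If
$\Psi'(z)\le0$, then $\Psi>0>\Psi'$ at $z+Rv$. Otherwise $\Psi<0<\Psi'$ at
$z-Rv$. So the set where $\Psi\Psi'<0$ has at least half the volume of
$\Omega$.

Since $\nabla\Psi$ is within $1/10$ of $y_0$, every line parallel to $y_0$
which passes within $R/2$ of $z^*$ carries a zero of $\Psi$ within $2R/3$ of
$z^*$. It meets $\Omega$ in length at least $Rd^0/2$. Thus $\Omega$ has volume
at least $cd^0$. The Gaussian density is bounded below on $|z-z^*|\le3R$, which
proves the claimed probability $cd^0$.

On the event considered, $E_1\le C\alpha$. By (\ref{ratio}) and $d\le2d^0$ we
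get $\Xi\ge cp\,e^{-Cm\alpha}-o(1)$, without the exponential factor if there is
one well. Comparison with (\ref{upper}) completes the proof.
\end{proof}

It remains to produce pairs of training sets with a small value of $d$. For (B)
we vary the angle in small steps, an argument familiar from the overlap gap
method \cite{Gamarnik}.

\begin{proof}[Proof of the lower bound in (B)]
Fix $x\in(x_c,x_+)$ and take the constants of Lemma \ref{key}. Let $D<\rho<1$.
By (\ref{gap}) there is $\eta>0$ such that $S_\eta$ has diameter at most $\rho$
w.h.p. Hence the single well $U$, with $\vartheta=m=r_1=1$, is a system of
width $\rho$, and $\Q$ is the Gaussian law.

Let $M_N(\phi)$ be a median of $d$. Consider data with $|\nu|\le2\sqrt P$ for
which both sets $S_\eta$ have diameter at most $\rho$. Moving the data by a
sufficiently small multiple of $\sqrt N$ changes $H$ and $H'$ uniformly by at
most $\eta N/2$. The new minimizers then lie in the old sets $S_\eta$, so $d$
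changes by at most $C_2\rho$, with $C_2$ independent of $\alpha$. Apply (G1) to
the sets of such data with $d\le M_N(\phi)$ and with $d\ge M_N(\phi)$. It
follows that $|d-M_N(\phi)|\le C_2\rho$ w.h.p.

A small change of $\phi$, independent of $N$, changes the input matrices by a
small multiple of $\sqrt P$ in operator norm. For the same reason as before, it
changes $d$ by at most $C_2\rho$ w.h.p. So on a fixed fine grid of angles,
neighbouring medians differ by at most $3C_2\rho$ for large $N$. Now $M_N(0)=0$,
and $M_N(\pi/2)\ge1/2$ by (\ref{dbounds}).

Suppose that $d_1:=(C_1+5C_2)\rho\le\delta$. At the first grid point with
$M_N\ge(C_1+C_2)\rho$ we have $C_1\rho\le d\le d_1$ w.h.p. Along a further
subsequence this grid point is constant, and Lemma \ref{key} gives
$d_1\ge cp$. If $d_1>\delta$, such a bound is trivial. Letting $\rho$ decrease
to $D$, we find $D\ge cp$. Finally
$\ln p=-(1+o(1))x^2K\alpha^2/2\gamma^2$ as $\alpha\to\infty$, and $x<x_+$.
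\end{proof}

For (A) there may be many valleys, and the ground state may jump between them
under any perturbation. The coupling (\ref{coupling}) keeps both training sets
in the same valley.

\begin{proof}[Proof of (A)]
Keep the constants of Lemma \ref{key}, and suppose that $\Gamma>0$ on $(0,r]$
for some $0<r\le r_0$. We construct one system of wells which has arbitrarily
small width.

By (\ref{gap}) there is $\eta_0\in(0,1/3)$ such that w.h.p.\ no two points of
$S_{3\eta_0}$ have their distance in $[r/8,r]$. Choose $\vartheta$ so small
that the sum of the $E_\mu$ over the probes is w.h.p.\ at most $\eta_0N$. Let
$\bar S\subset U$ be the set where the energy of the other examples is within
$2\eta_0N$ of its minimum on $U$. Then
$S_{\eta_0}\subset\bar S\subset S_{3\eta_0}$ w.h.p. Choose a maximal family of
points $\bar J_a\in\bar S$ with mutual distances greater than $r$, and put
\[
 A_a=\{I\in U:|I-\bar J_a|\le r/4\},\qquad r_1=r/2 .
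\]
Every point of $\bar S$ is within $r$ of some $\bar J_a$, and hence w.h.p.\
within $r/8$. Together with Lemma \ref{local} and (\ref{gap}) for the interval
$[\rho,r]$, this gives (W1) for every $\rho\in(0,r_1)$.

To check (W2), let $n(\eta)$ be the largest size of an $r_1$-separated subset
of $S_\eta$. For fixed $\eta\le\gamma\sqrt\epsilon$ we have, w.h.p.,
\[
 cr\sqrt{\eta N\ln n(\eta)}-\eta N\ \le\
 \E_{\nu'}\cF_\infty(\gamma\nu+\sqrt\eta\,\nu')-\cF_\infty(\gamma\nu)
 \ \le\ K\eta N .
\]
The left inequality follows from (G3) and (\ref{iso}). The right one follows
from Lemma \ref{sum} and (G1), since the middle expression is
$C\sqrt P$-Lipschitz in $\nu$. Thus $\ln n(\eta)\le C\eta N/r^2$. For larger
$\eta$ we use the fact that an $r_1$-separated subset of $U$ has at most
$(C/r)^{NK}$ points. So there is $m$, independent of $\eta$, which satisfies
the first part of (W2) and for which $n(\eta)\le e^{m\eta N/4}$. This last
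bound holds w.h.p.\ for each $\eta>0$, and surely for
$\eta>\gamma\sqrt\epsilon$. The sum in (W2) is then w.h.p.\ at most
\[
 \sum_{k\ge0}n(2^{k+1}\eta)\,e^{-m2^k\eta N}
 \le\sum_{k\ge0}e^{-m2^k\eta N/2}\longrightarrow0 .
\]

The wells, $\vartheta$ and $m$ are now fixed. Choose $d_1\in(0,\delta]$ smaller
than the lower bound $c\vartheta p\,e^{-Cm\alpha}$ of Lemma \ref{key}. Under
$\Q$ we have $\sup|H-H'|\le CP\phi$ w.h.p. The points $J$ and $J'$ are within
$o(N)$ of the minima of their own energies. So both lie w.h.p.\ in the set
$S_{C\alpha\phi}$ of the first training set. They also lie in the same well, so
$|J-J'|\le r/2$. By (\ref{gap}), $|J-J'|$ is therefore w.h.p.\ smaller than any
given positive number, once $\phi$ is small enough. By (\ref{dbounds}) we can
fix $\phi>0$ with $d\le d_1$ w.h.p.

Finally choose $\rho<r_1$ with $C_1\rho\le\frac12\sin\phi$. Then
$d\ge C_1\rho$ by (\ref{dbounds}), and Lemma \ref{key} contradicts the choice
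of $d_1$.
\end{proof}

Altogether we find the following scenario for a finite number $K\ge2$ of hidden
units. At large $\alpha$ all low lying states are specialized. Without the
noise terms of size close to $x_c\alpha\sqrt K$ or larger, they would form a
single quadratic valley. Gaussian noise supplies a positive fraction of such
terms at every $\alpha$, and these split the valley on infinitely many scales.
Hence the simplification proved in \cite{MS} for cost functions of bounded
curvature has no counterpart for this matched least squares problem.

There is no conflict with \cite{ABU}, where $K\to\infty$ is taken first. Our
$\alpha_0$ depends on $K$, so the theorem does not cover that limit. The factor
$K$ in the exponents of (\ref{main}) does suggest that an expansion in powers
of $1/K$ would miss the effect. The mechanism requires unbounded targets, and
we make no statement about the classification problem of \cite{ABU}.

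Two questions remain open. We expect the lower bound in (\ref{main}) to have the
correct exponent, but have not closed the factor of two. Further, the set $\cZ$
records energies only up to $o(N)$. We have not shown that these distances
carry positive weight in the overlap distribution of the Gibbs measure at low
temperature.

\end{document}
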